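\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Sharp Limits on Branch-and-Bound Stability Certification for Approximate Nonlinear MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wang, Margellos and Cannon assess the stability of an approximate nonlinear predictive controller by bounding its cost suboptimality with branch-and-bound. We determine the worst-case size of such a certificate, assuming convex costs with positive state and input weights and suitably regular dynamics and cost-to-go. Let $b$ bound the ratio of the cost-to-go to the state cost, and let $\mu$ be the margin by which the controller passes the test. For long horizons, the logarithm of the number of convex programmes per scale of initial states is asymptotic to $n_u\log^2(b/\mu)/(4\log\frac{b}{b-1})$, where $n_u$ is the number of inputs. Their difference-of-convex relaxation achieves this bound with a suitable branching rule. No convex relaxation in the predicted states and inputs improves the constant, whatever the branching, even for one state and the exact control law. Polynomial bounds of any fixed degree on the cost-to-go also require superpolynomially many subproblems. The plants in these lower bounds have many optimal or nearly optimal inputs, but exponential growth in the sampling rate persists, for convex relaxations, on a problem that is strongly convex in the inputs.
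\end{abstract}

\section{Introduction}

Replacing nonlinear model predictive control (NMPC) by a learned control law moves most of the computation offline. Part of that computation is the proof that the learned law stabilises the plant, and its cost determines which controllers can be deployed with a guarantee.

One family of methods bounds the error in the control input and absorbs it in a robust design, using statistical validation \cite{Hertneck2018} or Lipschitz estimates \cite{Alsmeier2026}. Another bounds the error in the cost, as in approximate explicit NMPC \cite{Johansen2004}. Wang, Margellos and Cannon \cite{Source} recently developed the second approach for nonconvex problems. They relax a difference-of-convex (DC) representation of the dynamics at every prediction stage and refine the relaxation by branch-and-bound. Their experiments are encouraging, but the number of subproblems is not analysed.

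Estimates of the cluster effect in global optimisation \cite{Du1994,Wechsung2014}, and the instance-dependent bounds for certified black-box optimisation in \cite{Bachoc2021}, treat a fixed number of variables. In NMPC this number grows with the horizon. Upper bounds that avoid this dependence are known for optimistic planning, either with finitely many inputs and a stabilisability assumption \cite{Granzotto2019} or with continuous inputs and discounting \cite{Busoniu2018}, and for regular problems in Hilbert space \cite{Houska2019}. Quasi-polynomial upper bounds already appear in the last two works. They concern particular algorithms and do not say what a better relaxation could achieve.

Lower bounds that allow general branching are known in integer programming \cite{Dey2023}, including for a problem that dynamic programming solves efficiently \cite{DeyShah2022}. They do not cover stabilising NMPC, where the cost-to-go decays along the horizon and only a prescribed relative accuracy is needed. Meanwhile, stronger relaxations are available, among them stage-wise moment hierarchies \cite{Savorgnan2009,Balada2026} and fixed-degree sums of squares combined with branching \cite{Ahmadi2026}.

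We therefore ask how large the certificates of \cite{Source} must be, and how much stronger relaxations can save. Under the cost and regularity assumptions below, we determine the worst-case size up to a constant factor per effective prediction stage and a polynomial factor. The answer is superpolynomial, and it is the same for the DC relaxation as for the best convex relaxation in the predicted states and inputs. Superpolynomial growth remains if each subproblem may use its own polynomial bounds of fixed degree on the cost-to-go. To our knowledge, matching bounds of this kind have not been published. They are limits on classes of certificates, rather than computational hardness results.

Several ingredients are classical. We use geometric decay of the cost-to-go as in \cite{Grune2008,Granzotto2019}, and build plants from a prescribed value function as in \cite{Nevistic1996}. The squared logarithm is the metric entropy of an ellipsoid with geometrically decreasing axes \cite{Kolmogorov1959}. The lower bound uses a quantitative form of the midpoint argument of \cite{Lubin2022,Dey2023}.

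Section~\ref{sec:setting} defines the certificates. Section~\ref{sec:size} proves the matching bounds, Section~\ref{sec:further} treats higher-degree relaxations and a strongly convex example, and Section~\ref{sec:conclusion} discusses the scope of the results. The Appendix verifies the regularity of the example plants.

\section{Certificates of Practical Stability}
\label{sec:setting}

Let $x_{k+1}=f(x_k,u_k)$ have an equilibrium at the origin. The constraint sets $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal U\subset\mathbb R^{n_u}$ are compact polytopes containing the origin, and the terminal set $\mathcal X_f\subseteq\mathcal X$ is compact and convex. Norms are Euclidean and logarithms are natural unless indicated.

A \emph{trajectory} is a tuple $\xi=(w_0,\ldots,w_{N-1},z_N)$ with $w_j=(z_j,u_j)\in\mathcal X\times\mathcal U$ and $z_N\in\mathcal X_f$. Its cost is
\begin{equation}
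\mathcal J(\xi)=\sum_{j=0}^{N-1}\ell(w_j)+V_f(z_N),
\end{equation}
and it is \emph{feasible} if $z_{j+1}=f(w_j)$ for all $j$. We write $J_N(x,\mathbf u)$ for the cost of the feasible trajectory with initial state $x$ and inputs $\mathbf u$, and $V_N(x)$ for the minimum over $\mathbf u$.

A \emph{controller} assigns a feasible input sequence to each $x$ in a polytope $\mathcal D\subseteq\mathcal X$. Let $G(x)$ be its cost. For $\eta,\beta\geq0$, the controller \emph{satisfies} $\mathsf T(\eta,\beta)$ if
\begin{equation}\label{eq:test}
G(x)-V_N(x)\leq\eta\|x\|^2+\beta,\qquad x\in\mathcal D.
\end{equation}
Suppose that $\ell\geq q\|x\|^2$, that $V_N\leq b\|x\|^2$, and that the usual terminal conditions hold. Theorem~1 of \cite{Source} derives practical stability on $\{V_N\leq c\}\subseteq\mathcal D$ from \eqref{eq:test}, provided that
\begin{equation}\label{eq:useful}
\eta<q,\qquad \beta\leq c(q-\eta)/b.
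\end{equation}
We use the following normalisation, in which $q=1$.

\begin{assumption}\label{ass:cost}
The functions $\ell$ and $V_f$ are continuous and convex, $V_f\geq0$, and $\ell(x,u)\geq\|x\|^2+\|u\|^2$. Moreover, $\|x\|\leq1$ on $\mathcal D$.
\end{assumption}

The positive input weight is not required in \cite{Source}, although its example has one. The unit constants are obtained by rescaling.

\begin{definition}\label{def:cert}
A \emph{convex certificate} of size $S$ for $\mathsf T(\eta,\beta)$ consists of convex sets $\mathcal C_1,\ldots,\mathcal C_S$ of trajectories starting in $\mathcal D$, whose union contains all feasible trajectories starting in $\mathcal D$, and concave functions $\overline J_1,\ldots,\overline J_S$ such that
\begin{equation}\label{eq:leaf}
G(z_0)\leq\overline J_i(z_0)\leq\mathcal J(\xi)+\eta\|z_0\|^2+\beta,\quad \xi\in\mathcal C_i.
\end{equation}
\end{definition}

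Applying \eqref{eq:leaf} to optimal trajectories gives \eqref{eq:test}. The definition allows arbitrary branching, cuts that couple different stages, and exact convex hulls over the whole horizon. The effort of finding $\mathcal C_i$ and $\overline J_i$ is not counted.

The construction of \cite{Source} is a special case. Write $f_i=g_i-h_i$ with $g_i,h_i$ convex on $\mathcal X\times\mathcal U$. On a polytope $B$ with vertices $v$, replace $z=f(w)$ by
\begin{equation}\label{eq:dc}
\begin{gathered}
w=\sum_v\lambda_vv,\qquad \sum_v\lambda_v=1,\qquad\lambda_v\geq0,\\
g_i(w)-\sum_v\lambda_vh_i(v)\leq z_i\leq\sum_v\lambda_vg_i(v)-h_i(w),
\end{gathered}
\end{equation}
where $i$ indexes components. The region $\mathcal D$ is divided into cells $\mathcal D_s$, each with an affine overestimator of $G$. For each cell, a binary tree starts from the stage domains $B_0=\mathcal D_s\times\mathcal U$ and $B_j=\mathcal X\times\mathcal U$, $j\geq1$, and splits one domain at each branching. Imposing \eqref{eq:dc} at every stage associates a convex set of trajectories with each leaf. If all leaves satisfy \eqref{eq:leaf}, we call the result a \emph{DC certificate}. Its size is the total number of leaves.

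\begin{assumption}\label{ass:reg}
There are constants $b\geq4$ and $H\geq1$ with the following properties.

(a) The map $f$ is $H$-Lipschitz on $\mathcal X\times\mathcal U$. With $\phi=\sum_i(g_i+h_i)$, every $w$ in this set admits a vector $p_w$ such that, for all other $v$ in the set,
\begin{equation}\label{eq:curv}
\phi(v)-\phi(w)-p_w^\top(v-w)\leq\frac Hb\,\frac{\|v-w\|^2}{\|v\|+\|w\|}.
\end{equation}

(b) There are functions $W_0,\ldots,W_N$ on $\mathcal X\cup f(\mathcal X\times\mathcal U)$ with $W_0=V_N$ on $\mathcal D$, $W_N\leq V_f$ on $\mathcal X_f$, and $W_j\leq b\|x\|^2$ on $\mathcal X$, such that
\begin{align}
W_j(x)&\leq\ell(x,u)+W_{j+1}(f(x,u)),\label{eq:bellman}\\
|W_j(x)-W_j(y)|&\leq Hb\,(\|x\|+\|y\|)\,\|x-y\|.\label{eq:lip}
\end{align}
Here \eqref{eq:bellman} holds on $\mathcal X\times\mathcal U$ and \eqref{eq:lip} holds on the domain of $W_j$.
\end{assumption}

Part (a) holds for some $H$ whenever $g_i$ and $h_i$ have Lipschitz gradients. The factor $1/b$ is immaterial for a fixed plant. It reflects Euler discretisation with step $\Delta$, where the nonlinearity has order $\Delta$ and $b$ typically has order $1/\Delta$. Part (b) holds with $W_j=V_{N-j}$ if these functions are finite on the stated domain and obey the two growth bounds. When state or terminal constraints are active, it is an exact-penalty requirement.

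We consider a controller that satisfies $\mathsf T(\eta_0,\beta_0)$ and seek a certificate for $\mathsf T(\eta_0+\mu,\beta_0+\beta)$. Throughout Section~\ref{sec:size},
\begin{equation}
0<\beta\leq\mu,\qquad \eta_0+\mu\leq1.
\end{equation}
Define
\begin{equation}\label{eq:params}
\begin{gathered}
\rho_0=1-\frac1b,\qquad \nu=\log\frac1{\rho_0},\qquad\Lambda=\log\frac b\mu,\\
L=\min\{N,\lceil\Lambda/\nu\rceil\},\qquad
E=\frac{n_u}{2}\sum_{j=0}^{L-1}(\Lambda-j\nu).
\end{gathered}
\end{equation}
Thus $\rho_0$ is the convergence factor of \cite{Source} at $\eta=0$, and $L$ is an effective horizon. Since $1/b\leq\nu\leq4/(3b)$ and $\Lambda\geq\log4>4/3$,
\begin{equation}\label{eq:range}
b\leq\Lambda/\nu\leq b\Lambda.
\end{equation}

\section{Size of Branch-and-Bound Certificates}
\label{sec:size}

\subsection{Upper Bound for the DC Relaxation}

In this subsection, $C$ denotes constants that depend only on $n_x$, $n_u$ and $H$.

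\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{ass:cost} and~\ref{ass:reg}, every controller satisfying $\mathsf T(\eta_0,\beta_0)$ has a DC certificate for $\mathsf T(\eta_0+\mu,\beta_0+\beta)$ of size
\begin{equation}
S\leq\Bigl(1+\log\frac\mu\beta\Bigr)\exp\bigl(E+C(L+\Lambda)\bigr).
\end{equation}
Constant overestimators and axis-parallel cuts, made in order of prediction stage, suffice.
\end{theorem}

We first bound the error of one relaxed step.

\begin{lemma}\label{lem:step}
Suppose Assumption~\ref{ass:reg} holds. Let $w=(x,u)$ and $z\in\mathcal X$ satisfy \eqref{eq:dc} on a polytope $B\subseteq\mathcal X\times\mathcal U$ of diameter at most $\delta$. Then $\|z-f(w)\|\leq H\delta/b$ and
\begin{equation}
W_j(x)\leq\ell(w)+W_{j+1}(z)+3H^3\delta^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $e=\|z-f(w)\|$. By \eqref{eq:dc}, $|z_i-f_i(w)|$ is at most the sum of the Jensen gaps of $g_i$ and $h_i$. Hence $e\leq\sum_v\lambda_v\phi(v)-\phi(w)$. Averaging \eqref{eq:curv} with weights $\lambda_v$ cancels the linear term and gives
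\begin{equation}
e\leq H\delta/b,\qquad e\|w\|\leq H\delta^2/b.
\end{equation}
Since $\|f(w)\|\leq H\|w\|$, \eqref{eq:lip} yields
\begin{equation*}
W_{j+1}(f(w))-W_{j+1}(z)\leq Hb(2H\|w\|+e)e\leq3H^3\delta^2.
\end{equation*}
The claim follows from \eqref{eq:bellman}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Initial states.} On each cell, take the supremum of $G$ as the overestimator. Let $I$ be the least integer with $(b+1)n_x4^{-I}\leq\beta$. On the cell $\mathcal D\cap\{\|x\|_\infty\leq2^{-I}\}$ we have $G\leq\beta_0+\beta$. As $\mathcal J\geq0$, one leaf suffices there.

For $r=2^{-I},2^{1-I},\ldots,1/2$, divide the shell $r\leq\|x\|_\infty\leq2r$ into cubes of side $r/M$, where $M=\lceil16n_xHb/\mu\rceil$, and intersect them with $\mathcal D$. The number of cells is at most
\begin{equation}\label{eq:cells}
1+I(4M)^{n_x}\leq(1+\log(\mu/\beta))\,e^{C\Lambda}.
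\end{equation}
Fix a nonempty cell $\mathcal D_s$ in a shell and put
\begin{equation*}
\epsilon=\frac{\mu r^2}{4},\quad \underline V=\inf_{\mathcal D_s}V_N,\quad
\overline V=4n_xbr^2=16n_xe^\Lambda\epsilon.
\end{equation*}
Then $\underline V\leq\overline V$. The oscillations of $V_N$ and $\|x\|^2$ on the cell are each at most $4n_xHbr^2/M\leq\epsilon$. Consequently,
\begin{equation*}
\sup_{\mathcal D_s}G\leq\underline V+\eta_0\|x\|^2+\beta_0+2\epsilon,\qquad x\in\mathcal D_s.
\end{equation*}
Since $\mu\|x\|^2\geq4\epsilon$, a node passes the required test if $\mathcal J\geq\underline V-2\epsilon$ on its relaxation. Call a node \emph{open} if its relaxation contains a trajectory with $\mathcal J<\underline V-2\epsilon$, and call this trajectory a \emph{witness}.

\emph{Branching.} Set
\begin{equation*}
L'=\min\{N,\lceil(\Lambda+\log(16n_x))/\nu\rceil\}\leq CL.
\end{equation*}
Use the grid of side $\tau$ in $\mathbb R^{n_x+n_u}$ with a vertex at the origin, where the cube diameter $\delta=\tau\sqrt{n_x+n_u}$ satisfies $3H^3\delta^2L'=\epsilon$. At a node of \emph{level} $k$, each of $B_0,\ldots,B_{k-1}$ has been restricted to a grid cube and the remaining domains are unchanged.

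Expand an open node of level $k<L'$ as follows. With $K=\lceil\overline V^{1/2}/\tau\rceil$, cut from $B_k$ at most $2(n_x+n_u)$ pieces on which $\|w\|_\infty\geq K\tau$. These pieces are not open, because $\ell\geq\overline V$ on them. Divide the remainder along the grid to obtain nodes of level $k+1$. All this can be done by binary cuts. Since $\overline V/\tau^2\leq CL'e^\Lambda$, an expansion creates at most $e^{C(L+\Lambda)}$ pieces.

\emph{Witnesses.} For a witness at level $k\leq L'$, define the remaining budget
\begin{equation*}
R_j=\underline V-\epsilon-\sum_{i<j}\ell(w_i),\qquad 0\leq j\leq k.
\end{equation*}
The witness property gives $R_j>\epsilon$, and Lemma~\ref{lem:step} gives $R_j\leq W_j(z_j)\leq b\|z_j\|^2$. For $j<k$, it follows that
\begin{equation*}
R_{j+1}\leq R_j-\|z_j\|^2-\|u_j\|^2\leq\rho_0R_j-\|u_j\|^2.
\end{equation*}
Dividing by $\rho_0^{j+1}$ and summing gives
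\begin{equation}\label{eq:ellipsoid}
\rho_0^{-k}\epsilon+\sum_{j<k}\rho_0^{-j}\|u_j\|^2<\overline V.
\end{equation}
In particular, $k\nu<\Lambda+\log(16n_x)$. Also $k<N$, because $R_N\leq W_N(z_N)\leq V_f(z_N)$ would give $\mathcal J\geq\underline V-\epsilon$. No node of level $L'$ is therefore open, and the construction ends with a certificate.

\emph{Counting.} We first count the sequences of input cubes at open nodes of level $k$. For each integer $a\geq0$, two grid intervals have distance $a\tau$ from zero. The integers $a_{j,i}$ associated with an open node satisfy $Q:=\sum_{j,i}\rho_0^{-j}\tau^2a_{j,i}^2\leq\overline V$, by \eqref{eq:ellipsoid}. For $t>0$, the indicator of this inequality is at most $e^{t(\overline V-Q)}$. Using $2\sum_{a\geq0}e^{-ca^2}\leq2+\sqrt{\pi/c}$, the number of sequences is at most
\begin{equation}\label{eq:count}
e^{t\overline V}\prod_{j<k}\Bigl(2+\sqrt{\pi\rho_0^j/(t\tau^2)}\Bigr)^{n_u}.
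\end{equation}
Choose $t=L'/\overline V$. Then $1/(t\tau^2)\leq Ce^\Lambda$, so each bracket is at most $C\max\{1,e^{(\Lambda-j\nu)/2}\}$. Thus \eqref{eq:count} is at most $e^{E+CL}$.

Now fix the input cubes. The first state cube meets $\mathcal D_s$, whose diameter is at most $\mu r/b$. By \eqref{eq:range},
\begin{equation*}
(\mu r/b)^2/\tau^2\leq C\mu L'/b^2\leq C\Lambda e^{-\Lambda}\leq C,
\end{equation*}
so there are at most $C$ choices for it. Given the state and input cubes at stage $j$, Lemma~\ref{lem:step} confines $z_{j+1}$ to a set of diameter at most $2H\delta$. This again leaves at most $C$ choices.

Summing over levels, there are at most $e^{E+CL}$ open nodes to expand. Multiplying by the number of pieces per expansion and by \eqref{eq:cells} proves the theorem.
\end{proof}

For fixed $b$ and $H$, the bound stops growing with the horizon once $N\geq b\log(b/\mu)$. The state dimension enters only through $C$.

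\subsection{Lower Bound for All Convex Relaxations}

A convex set on which the cost stays close to or above the optimal value cannot contain two distant, nearly optimal input sequences. The next lemma turns this observation into a count.

\begin{lemma}\label{lem:cover}
Suppose Assumption~\ref{ass:cost} holds with $\ell=\|x\|^2+\|u\|^2$, and consider a convex certificate for $\mathsf T(\eta,\beta)$. Fix $x\in\mathcal D$ and
\begin{equation}\label{eq:tol}
\epsilon\geq\eta\|x\|^2+\beta-G(x)+V_N(x).
\end{equation}
Let $A\subset\mathbb R^{kn_u}$, $k\leq N$, be a box of input sequences that are feasible from $x$ when continued by zeros. For every $t>0$, the number of sets $\mathcal C_i$ containing one of the resulting trajectories is at least
\begin{equation}\label{eq:cover}
e^{-t\epsilon}\Bigl(\frac t\pi\Bigr)^{kn_u/2}\int_Ae^{-t(J_N(x,\mathbf u)-V_N(x))}\,d\mathbf u.
\end{equation}
\end{lemma}

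\begin{proof}
For each such set, let $\xi_i$ minimise $\mathcal J$ over the closure of $\mathcal C_i\cap\{z_0=x\}$, and let $\mathbf c_i$ be its first $k$ inputs. By \eqref{eq:leaf}, $\mathcal J(\xi_i)\geq V_N(x)-\epsilon$. If $\xi$ lies in the same slice and has first inputs $\mathbf u$, then for $0<\theta<1$,
\begin{align*}
\mathcal J(\xi_i)&\leq\mathcal J((1-\theta)\xi_i+\theta\xi)\\
&\leq(1-\theta)\mathcal J(\xi_i)+\theta\mathcal J(\xi)-\theta(1-\theta)\|\mathbf u-\mathbf c_i\|^2.
\end{align*}
Dividing by $\theta$ and letting $\theta\to0$ gives
\begin{equation}\label{eq:ball}
\|\mathbf u-\mathbf c_i\|^2\leq\mathcal J(\xi)-V_N(x)+\epsilon.
\end{equation}
The integrand in \eqref{eq:cover} is therefore at most $e^{t\epsilon}\sum_ie^{-t\|\mathbf u-\mathbf c_i\|^2}$. Each Gaussian has integral $(\pi/t)^{kn_u/2}$.
\end{proof}

We next construct plants whose nearly optimal inputs fill much of the ellipsoid \eqref{eq:ellipsoid}. Take $n_x=1$ and
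\begin{equation*}
\mathcal X=\mathcal X_f=\mathcal D=[-1,1],\quad\mathcal U=[-2,2]^{n_u},\quad\ell=x^2+\|u\|^2.
\end{equation*}
Fix a smooth function $\chi$ on $\mathbb R^{n_u}$ with $0\leq\chi(y)\leq\|y\|^2$, equal to $\|y\|^2$ for $\|y\|\leq1$ and to zero for $\|y\|^2\geq2$. For $\sigma\in[0,1]$, put
\begin{equation}
\psi(x,u)=\chi\bigl(u/\sqrt{x^2+\sigma^2}\bigr)\in[0,2],
\end{equation}
with $\psi=0$ if $x=\sigma=0$. \emph{Plant I}, defined for $b\geq4$, is
\begin{equation}\label{eq:plantI}
f(x,u)=x\sqrt{1-\frac{1+\psi(x,u)}b},\qquad V_f(x)=bx^2.
\end{equation}
It satisfies $|f(x,u)|\leq|x|$ and
\begin{equation}\label{eq:identity}
V_f(f(x,u))=V_f(x)-x^2(1+\psi(x,u)).
\end{equation}
All input sequences are thus feasible, and
\begin{equation}\label{eq:excess}
J_N(x,\mathbf u)=V_f(x)+\sum_{j<N}\bigl(\|u_j\|^2-x_j^2\psi(x_j,u_j)\bigr).
\end{equation}
Each summand is nonnegative, vanishes at $u_j=0$, and is at most $\sigma^2$ if $\|u_j\|\leq|x_j|$. Hence $V_N=V_f$, and the terminal conditions of \cite{Source} hold with the zero terminal law. If $\sigma>0$, the plant is smooth and the optimal sequence is unique. If $\sigma=0$, it is Lipschitz, and smooth away from the equilibrium.

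The Appendix verifies Assumption~\ref{ass:reg} with a constant $H_0$ that depends only on $n_u$. Since a summand in \eqref{eq:excess} is at least $2$ when $\|u_j\|=2$, continuity in $u_0$ provides a controller with $G=V_N+\eta_0x^2$ for every $\eta_0\in[0,1)$.

\begin{theorem}[Lower bound]\label{thm:lower}
Consider Plant I with $N\geq b$ and $L\sigma^2\leq\beta$, and a controller with $G=V_N+\eta_0x^2$. Every convex certificate for $\mathsf T(\eta_0+\mu,\beta)$ has size
\begin{equation}
S\geq\frac16\Bigl(1+\log\frac\mu\beta\Bigr)\exp(E-C_0L),
\end{equation}
where $C_0=3+\frac{n_u}2\log(3n_u)$.
\end{theorem}

\begin{proof}
By \eqref{eq:range}, $L\geq b$. Fix $x\in\mathcal D$ with $\mu x^2\geq\beta$, and let $A_x$ be the box
\begin{equation*}
\|u_j\|_\infty\leq\alpha_j,\qquad\alpha_j^2=\frac{b\rho_0^jx^2}{3n_uL},\qquad0\leq j<L.
\end{equation*}
By \eqref{eq:identity}, $x_{j+1}^2\geq\rho_0x_j^2-\|u_j\|^2/b$. For inputs in $A_x$ and $j\leq L$, this gives
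\begin{equation*}
\rho_0^{-j}x_j^2\geq x^2\Bigl(1-\frac{j}{3L\rho_0}\Bigr)\geq\frac59x^2.
\end{equation*}
Since $\|u_j\|^2\leq\rho_0^jx^2/3$, we have $\|u_j\|\leq|x_j|$. Hence, by \eqref{eq:excess},
\begin{equation}\label{eq:near}
J_N(x,\mathbf u)-V_N(x)\leq L\sigma^2\leq\mu x^2,\qquad\mathbf u\in A_x.
\end{equation}
Apply Lemma~\ref{lem:cover} with $\epsilon=2\mu x^2$ and $t=L/(\mu x^2)$. The number of sets containing a trajectory from $A_x$ is at least
\begin{equation}\label{eq:onestate}
e^{-3L}\prod_{j<L}\Bigl(\frac{4b\rho_0^j}{3\pi n_u\mu}\Bigr)^{n_u/2}\geq e^{E-C_0L}.
\end{equation}

Now use all states $x=8^{-i}$, $i\geq0$, with $\mu x^2\geq\beta$. Their number is
\begin{equation*}
1+\lfloor\log_{64}(\mu/\beta)\rfloor\geq(1+\log(\mu/\beta))/6.
\end{equation*}
It remains to show that no set is counted twice. Suppose one set contains trajectories from $A_x$ and $A_y$, with $y\leq x/8$. Their midpoint starts at $z=(x+y)/2\leq9x/16$. Since $\mathcal J^{1/2}$ is a norm, \eqref{eq:near} bounds its cost by $(b+1)z^2$. By concavity, the overestimator at $z$ is at least $bx^2/2$. As $\beta\leq y^2$, \eqref{eq:leaf} implies
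\begin{equation*}
\frac b2\leq\frac{81}{256}(b+2)+\frac1{64},
\end{equation*}
which is false for $b\geq4$.
\end{proof}

The choice $\eta_0=0$ shows that the bound applies to the exact NMPC law. For $\eta_0$ close to one, \eqref{eq:useful} forces $\mu$ to be small.

The sampled overestimators of \cite{Source} do not avoid the main factor. Estimate \eqref{eq:onestate} uses $\overline J_i\geq G$ at only one state, and the scenario programme enforces this inequality at each of its samples. An accepted cell with a scenario sample satisfying $\mu x^2\geq\beta$ therefore has at least $e^{E-C_0L}$ leaves.

\begin{corollary}[Worst-case size]\label{cor:sharp}
Fix $n_x$, $n_u$ and $H\geq H_0$, and let $N\geq b$. Consider all problems with at most $n_x$ states and with $n_u$ inputs satisfying Assumptions~\ref{ass:cost} and~\ref{ass:reg}, and all controllers satisfying $\mathsf T(\eta_0,0)$. Let $S^\star$ be the worst-case size of a smallest certificate for $\mathsf T(\eta_0+\mu,\beta)$. For both convex and DC certificates,
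\begin{equation}
\log\frac{S^\star}{1+\log(\mu/\beta)}=E+O(L+\Lambda).
\end{equation}
If $N\geq b\log(b/\mu)$, the right-hand side equals
\begin{equation}\label{eq:law}
\frac{n_u\log^2(b/\mu)}{4\log\frac b{b-1}}\left(1+O\Bigl(\frac1{\log(b/\mu)}\Bigr)\right).
\end{equation}
The implied constants depend only on $n_x$, $n_u$ and $H$.
\end{corollary}

\begin{proof}
Every DC certificate is a convex certificate, so the first claim follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. If $N\geq b\Lambda$, then $L=\lceil\Lambda/\nu\rceil$. Comparison with an integral gives $0\leq E-n_u\Lambda^2/(4\nu)\leq n_u\Lambda/2$, and $L+\Lambda=O(\Lambda/\nu)$.
\end{proof}

For fixed $b$, the worst-case size is superpolynomial in $1/\mu$, and exact convex hulls reduce it by at most a polynomial factor. For fixed $\mu$ and $b\to\infty$, the exponent is asymptotic to $\frac14n_ub\log^2b$. The difficulty thus persists when the controller passes the test with a wide margin.

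With $\sigma=0$, a single plant attains the lower bound for all $\mu$ and $\beta$, whereas the smooth versions depend on the tolerances. If the input weight may vanish, as in \cite{Source}, a single analytic plant gives the same leading lower bound in $1/\mu$. Identify $\mathbb R^2$ with $\mathbb C$ and take $f=\sqrt{\rho_0}\,e^{\mathrm iu}x$, $\ell=|x|^2$ and $V_f=b|x|^2$. Let $\mathcal X=[-1,1]^2$ and $\mathcal U=[-\pi,\pi]$, with the unit disc as terminal set. From $x=1$, all inputs are optimal. The proof of \eqref{eq:ball}, applied to the states, confines $x_j$ within each set of a certificate to a disc of radius $\sqrt\epsilon$, with $\epsilon$ as in \eqref{eq:tol}. Under independent uniform inputs, the $x_j$ are independent and uniform on circles of radii $\rho_0^{j/2}$. Each lies in a given such disc with probability at most $\sqrt{\epsilon/\rho_0^{j}}$, so
\begin{equation}
\log S\geq\frac12\sum_{j=1}^N\max\{0,\log(1/\epsilon)-j\nu\}.
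\end{equation}

\section{Stronger Relaxations and Simpler Plants}
\label{sec:further}

\subsection{Polynomial Bounds on the Cost-to-Go}

Definition~\ref{def:cert} evaluates the original cost on relaxed trajectories. A method that also redistributes cost between stages can do better: for Plant I, the quadratic function $V_f$ gives an exact bound at once. We now allow such redistribution, with different polynomials in every subproblem.

\begin{definition}\label{def:degree}
A tuple $(p_0,\ldots,p_N)$ of polynomials \emph{covers} a feasible trajectory if $p_N(z_N)\leq V_f(z_N)$ and
\begin{equation}\label{eq:subsol}
p_j(z_j)\leq\ell(w_j)+p_{j+1}(z_{j+1}),\qquad0\leq j<N.
\end{equation}
A \emph{degree-$d$ certificate} of size $S$ at $x$, with tolerance $\epsilon>0$, consists of $S$ tuples of degree at most $d$ that satisfy $p_0(x)\geq V_N(x)-\epsilon$ and together cover all feasible trajectories from $x$.
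\end{definition}

The case $d=1$ is Lagrangian relaxation of the dynamics on each leaf. Higher degrees give the dual form of relaxations that match state moments between consecutive stages \cite{Savorgnan2009,Balada2026}. Neither the shape of the leaves nor the method of verifying \eqref{eq:subsol} is restricted.

For $b\geq16$, define \emph{Plant II} using the sets and stage cost of Plant I, with $n_u=1$, $\sigma=0$ and the convex terminal cost
\begin{equation}
V_f(x)=\frac{bx^2}{2-x}.
\end{equation}
Let $f=x\vartheta$, where $\vartheta$ is the positive root of
\begin{equation}\label{eq:plantII}
\vartheta^2=a(2-x\vartheta),\qquad a=\frac1{2-x}-\frac{1+\psi(x,u)}b.
\end{equation}
Here $a\geq1/3-3/16>0$ and $a(2-x)<1$, so $0<\vartheta<1$. Substitution gives \eqref{eq:identity}, and hence \eqref{eq:excess} and $V_N=V_f$. Assumption~\ref{ass:reg} is again verified in the Appendix.

\begin{theorem}[Fixed-degree relaxations]\label{thm:degree}
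Let $d\geq1$, and let $S$ be the size of a degree-$d$ certificate for Plant II at $x=1$ with tolerance $\epsilon$.

(a) Put $\nu'=\log\frac b{b-4}$ and $\Gamma=\frac{\log(b/\epsilon)}{d+1}-\log(24b)$. If $\Gamma\geq0$ and $N\geq2\Gamma/\nu'$, then $\log S\geq\Gamma^2/\nu'$.

(b) If $\epsilon\leq1$ and $N\geq b/16$, then $\log_2S\geq\lfloor b^{1/(d+1)}/1552\rfloor$.
\end{theorem}

\begin{proof}
Suppose a tuple covers an optimal trajectory from $x_0=1$. Along it, $V_f(x_j)=\ell(w_j)+V_f(x_{j+1})$. By \eqref{eq:subsol}, $V_f(x_j)-p_j(x_j)$ is nonincreasing in $j$. It is at most $\epsilon$ initially and nonnegative at $j=N$. Therefore
\begin{equation*}
x_j\in Z_j:=\{z\in[0,1]:|V_f(z)-p_j(z)|\leq\epsilon\}.
\end{equation*}

The Remez inequality \cite{Brudnyi1973} states that $\max_I|P|\leq(4|I|/|Z|)^k\sup_Z|P|$ for a real polynomial $P$ of degree at most $k$ and a subset $Z$ of positive measure in a compact interval $I$. The polynomial $P(z)=bz^2-(2-z)p_j(z)$ has degree at most $d+1$, satisfies $P(2)=4b$, and obeys $|P|\leq2\epsilon$ on $Z_j$. Taking $I=[0,2]$ gives
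\begin{equation}\label{eq:remez}
|Z_j|\leq8(\epsilon/b)^{1/(d+1)}.
\end{equation}

All inputs $u_j=\sqrt{\theta_j}\,x_j$ with $\theta_j\in[0,1]$ are optimal, and give
\begin{equation}\label{eq:drop}
V_f(x_{j+1})=V_f(x_j)-(1+\theta_j)x_j^2.
\end{equation}
On $[0,1]$ we have $V_f(z)/b\leq z^2\leq2V_f(z)/b$ and $0\leq V_f'(z)\leq3bz$. In particular, $x_j^2\geq(1-4/b)^j$.

(a) As $\theta_j$ varies, $x_{j+1}$ ranges over an interval of length at least $x_j/(3b)$. Generate a random optimal trajectory by choosing each successor uniformly in this interval. For a fixed tuple, \eqref{eq:remez} bounds the conditional probability of $x_{j+1}\in Z_{j+1}$ by $e^{-\Gamma+j\nu'/2}$. Some tuple must cover the trajectory, so a union bound gives
\begin{equation*}
\log S\geq\sum_{0\leq j<2\Gamma/\nu'}(\Gamma-j\nu'/2)\geq\Gamma^2/\nu'.
\end{equation*}

(b) For $j\leq b/16$ we have $3/4\leq x_j^2\leq1$. Within this range, take $\lfloor b/(16k)\rfloor$ consecutive blocks of
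\begin{equation*}
k=\lceil96b^{d/(d+1)}\rceil\leq97b^{d/(d+1)}
\end{equation*}
steps, and hold $\theta$ constant on each. By \eqref{eq:drop}, a block decreases $V_f$ by at most $k$ if $\theta=0$, and by at least $3k/2$ if $\theta=1$. By continuity, its final state can be chosen uniformly in an interval of length at least $k/(6b)$. By \eqref{eq:remez}, that state lies in the corresponding $Z_j$ with conditional probability at most $1/2$. There are at least $\lfloor b^{1/(d+1)}/1552\rfloor$ blocks, and the union bound applies again.
\end{proof}

For fixed $b$ and $d$, part (a) gives size $\exp(\Omega(\log^2(1/\epsilon)))$ at a horizon of order $\log(1/\epsilon)$. Part (b) needs no small tolerance. With $c=b$, the sublevel set in \eqref{eq:useful} is all of $\mathcal D$, and \eqref{eq:useful} requires $\eta+\beta\leq1$. Part (b) therefore applies to every admissible choice of $\eta$ and $\beta$ for this region.

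\subsection{A Strongly Convex NMPC Problem}

The preceding plants have many optimal or nearly optimal inputs. Convex certificates can be exponentially large without this feature. For $0<\Delta\leq1/8$, consider the Euler discretisation of $\dot x=-x(1+u^2/2)$,
\begin{equation}\label{eq:plantIII}
f(x,u)=xD(u),\qquad D(u)=1-\Delta-\Delta u^2/2.
\end{equation}
Take $\mathcal X=\mathcal X_f=\mathcal D=\mathcal U=[-1,1]$, $\ell=x^2+u^2$ and $V_f=bx^2$, with $b=1/(\Delta(2-\Delta))$.

\begin{proposition}\label{prop:convex}
For \eqref{eq:plantIII}, all inputs in $\mathcal U^N$ are feasible and $\nabla_{\mathbf u}^2J_N\succeq I$. Nevertheless, for every controller, a convex certificate for $\mathsf T(\eta,\beta)$ with $\eta+\beta\leq1$ has size at least
\begin{equation}
e^{-4}(9/8)^{\min\{N,\,1/(7\Delta)\}}.
\end{equation}
\end{proposition}

\begin{proof}
Feasibility follows from $0<D\leq1-\Delta$. With $\varphi=2\log D$, we have $x_k^2=x_0^2\exp\sum_{j<k}\varphi(u_j)$ and
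\begin{equation*}
\varphi''=-2\Delta(D+\Delta u^2)/D^2\geq-1/(bD^2).
\end{equation*}
The Hessian of $x_k^2$ is a positive semidefinite matrix plus a diagonal matrix with entries $x_k^2\varphi''(u_j)$, $j<k$. Since $1+b(1-\Delta)^2=b$, backward induction gives
\begin{equation*}
\sum_{j<k<N}x_k^2+bx_N^2\leq bx_{j+1}^2\leq bD(u_j)^2.
\end{equation*}
Hence $\nabla_{\mathbf u}^2J_N\succeq2I-I$.

Direct substitution gives
\begin{gather*}
J_N(x,\mathbf u)=bx^2+\sum_{j<N}u_j^2\bigl(1-\tfrac12\gamma_jx_j^2\bigr),\\
\gamma_j=\frac{2-2\Delta-\Delta u_j^2/2}{2-\Delta}\in[0.9,1],
\end{gather*}
so $V_N=bx^2$. Let $x=1$ and $k=\min\{N,\lceil1/(7\Delta)\rceil\}$. For $j<k$ we have $x_j^2\geq1-3\Delta j\geq4/7$. Thus $J_N-V_N\leq\frac34\|\mathbf u\|^2$ on $A=[-1,1]^k$. Lemma~\ref{lem:cover}, with $\epsilon=1$ and $t=4$, yields
\begin{equation*}
S\geq e^{-4}\Bigl(\tfrac2{\sqrt3}\operatorname{erf}\sqrt3\Bigr)^k\geq e^{-4}(9/8)^k,
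\end{equation*}
because $\operatorname{erf}\sqrt3>0.98$.
\end{proof}

For a fixed prediction time $N\Delta$, the certificate grows exponentially with the sampling rate. Eliminating the states would make the same NMPC problem a convex programme on a box.

\section{Conclusion}
\label{sec:conclusion}

Under Assumptions~\ref{ass:cost} and~\ref{ass:reg}, the DC relaxation of \cite{Source} has the best worst-case exponent among convex relaxations in the predicted states and inputs, including the leading constant in \eqref{eq:law}. The resulting size is superpolynomial, and polynomial bounds of fixed degree on the cost-to-go do not make it polynomial.

The upper bound uses branching in order of prediction stage. We have not analysed the largest-gap rule suggested in \cite{Source}, although the lower bounds apply to it. The examples are not affine in the input, so they do not show that the coupled-tanks problem of \cite{Source} is hard. Nor do the lower bounds cover dynamic programming on a state grid or direct verification of a Lyapunov function. A polynomial guarantee must use further structure of the plant, or a certificate outside the two classes studied here.

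\appendices
\section{Regularity of the Example Plants}

\begin{lemma}
Plants I and II satisfy Assumption~\ref{ass:reg} with their parameter $b$ and a constant $H_0$ that depends only on $n_u$.
\end{lemma}

\begin{proof}
For part (b), take $W_j=V_f$. Both plants map $\mathcal X\times\mathcal U$ into $\mathcal X$, where $V_f\leq bx^2$ and $|V_f'|\leq3b|x|$. Inequality \eqref{eq:bellman} follows from \eqref{eq:identity} and $x^2\psi\leq\|u\|^2$.

For part (a), all constants below depend only on $n_u$ and the fixed function $\chi$. By \eqref{eq:plantI} and \eqref{eq:plantII},
\begin{equation*}
f=x\,\Theta\bigl(x,(1+\psi)/b\bigr),\qquad\Theta(y,0)=1.
\end{equation*}
The function $\Theta$ is independent of $b$, and is smooth near $[-1,1]\times[0,3/4]$ for Plant I and near $[-1,1]\times[0,3/16]$ for Plant II. Write $\Theta(y,t)=1+t\Theta_1(y,t)$ with $\Theta_1$ smooth. Regard $\sigma$ as a variable, put $\omega=(x,u,\sigma)$, and define
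\begin{equation*}
F(y;\omega)=x(1+\psi)\,\Theta_1\bigl(y,(1+\psi)/b\bigr).
\end{equation*}
Then $f=x+\widetilde F(\omega)/b$, where $\widetilde F(\omega)=F(x;\omega)$.

For fixed $y$, $F$ is positively homogeneous of degree one in $\omega$. It is smooth for $\omega\neq0$, because $\psi$ vanishes near points with $x=\sigma=0$ and $u\neq0$. Its derivatives up to order two are bounded for $|y|\leq1$ and $\|\omega\|=1$, uniformly in $b$.

It follows that $\widetilde F$ is uniformly Lipschitz on $\mathcal X\times\mathcal U\times[0,1]$. Away from zero, its Hessian is $\nabla_\omega^2F$ plus a bounded matrix. The matrix $\nabla_\omega^2F$ has norm $O(1/\|\omega\|)$ and annihilates $\omega$, by homogeneity. The Hessian of $\|\omega\|$ is $1/\|\omega\|$ times the projection onto $\omega^\perp$. For a sufficiently large constant $\kappa$, adding
\begin{equation*}
P(\omega)=\kappa(\|\omega\|+\|\omega\|^2)
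\end{equation*}
therefore makes the Hessian of $\widetilde F$ positive semidefinite away from zero. Thus $\widetilde F+P$ is convex on segments that avoid zero, and by continuity on all segments.

Now fix $\sigma$ and set $g=x+(\widetilde F+P)/b$ and $h=P/b$. This is a DC decomposition of $f$, with $\phi=x+\Phi/b$ and $\Phi=\widetilde F+2P$. As a function of $w=(x,u)$, $\Phi$ is $C$-Lipschitz and $\|\nabla^2\Phi(w)\|\leq C/\|w\|$. Use its gradient as the linear coefficient when $w\neq0$, and zero when $w=0$.

If $\|v-w\|\leq\|w\|/2$, the first-order remainder of $\Phi$ is at most $C\|v-w\|^2/\|w\|$, and $\|v\|+\|w\|\leq\frac52\|w\|$. Otherwise the remainder is at most $2C\|v-w\|$, and $\|v\|+\|w\|\leq5\|v-w\|$. Both cases give \eqref{eq:curv}.
\end{proof}

\end{document}
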